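# How Much Data Does a Low Temperature Cost in Contrastive Learning? A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) bounded the excess risk of contrastive learning with infinitely many negative samples. At temperature $\beta$, their bound multiplies the complexity of the encoder class by $e^{4/\beta}$. We lower this factor to $e^{1/(8\beta)}$, up to a factor $1/\beta$ and logarithms, and show that the exponent $1/8$ is optimal. We then determine the minimax excess risk. For $2^d$ normalized encoders and $n\ge\max\{e^{1/\beta},de^{1/(4\beta)}\}$ positive pairs, it is of order
$$e^{1/(8\beta)}\sqrt{d/n}+n^{1-\beta\log n}$$
at all sufficiently small temperatures. The first term is sharp up to an absolute constant, and the second up to a factor $O(\beta^{-2})$. Empirical risk minimization does not attain this rate, since its second term is $e^{1/\beta}/n$. A jackknifed contrastive loss, which needs one extra evaluation on half of the data, does attain it.

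## 1 Introduction

Contrastive learning trains an encoder by comparing a positive pair with many negative samples through a softmax at temperature $\beta$. As the number of negatives grows, the softmax denominator becomes a partition function, an expectation over the whole data distribution. A learner has to estimate it from finite data, and this gets harder as $\beta$ decreases.

Chen et al. [1] studied this limit and proposed Decomposable Contrastive Learning (DeCL) to optimize it. Their Theorem 3 concerns a realizable class $\mathcal F$ of $k$-dimensional encoders with coordinates bounded by $\kappa$. It bounds the excess risk by
$$c_1\widehat{\mathcal R}_{n/2}(\mathcal F)+c_2\Big(\sqrt{\tfrac{\log(2/\delta)}{n}}+\delta\Big),\qquad c_1\lesssim k\kappa e^{4/\beta},\quad c_2\lesssim k\kappa^2/\beta+e^{2/\beta},$$
where $\widehat{\mathcal R}$ is a worst-case Rademacher complexity. Recent analyses also have large exponents. With $n$ negatives, the bias alone is bounded by $O(e^{8/\beta}/n)$ in [2] and by $O(e^{4/\beta}/n)$ in [3].

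These estimates rely on the range $[e^{-1/\beta},e^{1/\beta}]$ of a similarity score. When anchors and negatives share an encoder and a distribution, however, only a few anchors can have a small partition function. One inequality quantifies this and gives the correct exponents. Our contributions are as follows.

- We prove a Rademacher bound with exponential factor $e^{1/(8\beta)}$. It covers the DeCL objective and does not assume realizability (Theorem 3).
- We identify the minimax excess risk, including the term $n^{1-\beta\log n}$, and show that a jackknifed loss attains it up to a factor $O(\beta^{-2})$ (Theorem 4).
- We determine the worst-case excess risk of empirical risk minimization up to absolute constants. For $n=e^{s/\beta}$ with $1<s<7/4$ and fixed $d$, it exceeds the minimax risk by a factor exponential in $1/\beta$ (Theorem 5).

## 2 Debiasing Contrastive Learning

### 2.1 Setup & Bias of the Empirical Loss

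Throughout, $0<\beta\le1$, $n\ge4$, and
$$\lambda=1/\beta,\qquad H=e^{\lambda/4}.$$
The letters $c,C$ denote positive absolute constants, and $\lesssim$, $\asymp$, $O(\cdot)$ hide only absolute constants.

An encoder is a measurable map $f$ from a data space $\mathcal X$ to the unit sphere of $\mathbb R^k$. A positive pair $(X,X^+)$ has an arbitrary law $P$. A negative sample $X^-$ is an independent copy of $X$. Set
$$K_f(x,y)=e^{\lambda\langle f(x),f(y)\rangle},\qquad Z_f(x)=\mathbb E K_f(x,X^-).$$
The population loss, normalized as in [1, Eq. (5)] and [4], and the excess risk over a class $\mathcal F$ are
$$\mathcal L(f)=-\lambda\,\mathbb E\langle f(X),f(X^+)\rangle+\mathbb E\log Z_f(X),\qquad \mathcal E(f)=\mathcal L(f)-\inf_{h\in\mathcal F}\mathcal L(h).$$
As usual, we assume that suprema over $\mathcal F$ are measurable and that empirical minimizers exist.

Given i.i.d. pairs $(X_i,X_i^+)\sim P$, the **plug-in loss** is
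$$\widehat{\mathcal L}_n(f)=\frac1n\sum_{i=1}^n\Big[-\lambda\langle f(X_i),f(X_i^+)\rangle+\log\frac1n\sum_{j=1}^nK_f(X_i,X_j)\Big].\tag{1}$$

The empirical loss in [1, Appendix D] averages over augmentations and omits $j=i$. To cover it, let $\mathcal A_1,\dots,\mathcal A_n$ be i.i.d. random laws of a pair, with mean $P$. In [1], $\mathcal A_i$ is the law of two independent augmentations of the $i$-th natural example. We take their loss with its Gamma auxiliary variables integrated out, as in their Theorem 1, and call the result the **DeCL loss**:
$$\widehat{\mathcal L}^{\rm D}_n(f)=\frac1n\sum_{i=1}^n\mathbb E_{(x,x^+)\sim\mathcal A_i}\Big[-\lambda\langle f(x),f(x^+)\rangle+\log\frac1{n-1}\sum_{j\ne i}\mathbb E_{(y,y^+)\sim\mathcal A_j}K_f(x,y)\Big].$$
When the $\mathcal A_i$ are point masses, this is the leave-one-out version of (1).

Both losses are biased in general, because a sample mean sits inside a logarithm. The argument in [1] treats its empirical loss as unbiased, and we do not rely on that argument.

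### 2.2 Jackknifed Contrastive Learning

#### 2.2.1 The Overall Algorithm

We apply Quenouille's half-sample bias correction [5] to (1).

> **Algorithm 1: Jackknifed contrastive learning**
>
> 1. Put $m=\lfloor n/2\rfloor$, and let $\widehat{\mathcal L}_m$ be (1) computed on the first $m$ pairs.
> 2. Form $\widehat{\mathcal L}^{\rm J}_n=(n\widehat{\mathcal L}_n-m\widehat{\mathcal L}_m)/(n-m)$.
> 3. Return a minimizer of $\widehat{\mathcal L}^{\rm J}_n$ over $\mathcal F$.

For even $n$ the objective is $2\widehat{\mathcal L}_n-\widehat{\mathcal L}_{n/2}$.

#### 2.2.2 Controlling the Partition Function

**Theorem 1.** *Let $Q$ be a probability measure on the unit sphere of $\mathbb R^k$, and let $Z_Q(x)=\int e^{\lambda\langle x,y\rangle}dQ(y)$. For all $v\in\mathbb R^k$ and $a\ge0$,*
$$\int\frac{e^{\lambda\langle x,v\rangle}}{Z_Q(x)}\,dQ(x)\le e^{\lambda\|v\|^2/4},\qquad \int Z_Q^{-1-a}\,dQ\le e^{\lambda a^2/4}.\tag{2}$$

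For an empirical measure, the first inequality says that no sample receives total softmax weight greater than $H$. This controls the fluctuations of the loss. The second inequality controls its bias.

**Corollary 2.** *Every encoder satisfies $|\mathbb E\widehat{\mathcal L}_n(f)-\mathcal L(f)|\le2e^{1/\beta}/n$. If $n\ge e^{1/\beta}$, then also*
$$|\mathbb E\widehat{\mathcal L}^{\rm J}_n(f)-\mathcal L(f)|\lesssim n^{1-\beta\log n}+e^{1/(8\beta)}/\sqrt n.$$

#### 2.2.3 Generalization Bound

We use the complexity measure of [1, 6]. With independent uniform signs $\sigma_j$, and $f_i$ the $i$-th coordinate of $f$, it is
$$\widehat{\mathcal R}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{f\in\mathcal F,\,i\in[k]}\frac1n\sum_{j=1}^n\sigma_jf_i(x_j).$$

**Theorem 3.** *Let $\hat f$, $\hat f^{\rm D}$ and $\hat f^{\rm J}$ minimize the plug-in, DeCL and jackknifed losses over $\mathcal F$. For $\delta\in(0,1)$, put*
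$$\Gamma=\frac{e^{1/(8\beta)}}{\beta}\Big(k\log^2(nk)\,\widehat{\mathcal R}_n(\mathcal F)+\sqrt{\frac{\log(2/\delta)}n}\Big).$$
*Each of the following holds with probability at least $1-\delta$, the last one provided $n\ge e^{1/\beta}$:*
$$\mathcal E(\hat f)\lesssim\Gamma+\frac{e^{1/\beta}}n,\qquad \mathcal E(\hat f^{\rm D})\lesssim\Gamma+\frac{e^{1/\beta}}{\beta n},\qquad \mathcal E(\hat f^{\rm J})\lesssim\Gamma+n^{1-\beta\log n}.$$
*If $|\mathcal F|\le2^d$, $d\ge1$ and $n\ge Hd$, the same bounds hold in expectation with $\Gamma$ replaced by $e^{1/(8\beta)}\sqrt{d/n}$.*

Compared with [1], the exponents $4$ and $2$ in $c_1$ and $c_2$ both become $1/8$. At $\beta=0.1$, the factor $e^{4/\beta}$ is about $2\cdot10^{17}$, while $e^{1/(8\beta)}/\beta$ is about $35$. For general classes we pay a factor $\log^2(nk)$ and replace $\kappa$ by $1$. The finite-class bound has no logarithmic factor and does not depend on $k$.

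#### 2.2.4 Minimax Optimality

For an integer $d\ge1$, define
$$\mathfrak M(n,d,\beta)=\sup_{\mathcal X,\ k,\ |\mathcal F|\le2^d}\ \inf_{\tilde f}\ \sup_P\ \mathbb E\,\mathcal E(\tilde f).$$
The infimum is over all rules, possibly randomized, that map $n$ i.i.d. pairs to a member of $\mathcal F$.

**Theorem 4.** *There is an absolute $\beta_0>0$ such that, for $\beta\le\beta_0$ and $n\ge\max\{e^{1/\beta},Hd\}$,*
$$e^{1/(8\beta)}\sqrt{\frac dn}+\beta^2n^{1-\beta\log n}\ \lesssim\ \mathfrak M(n,d,\beta)\ \lesssim\ e^{1/(8\beta)}\sqrt{\frac dn}+n^{1-\beta\log n}.$$
*Algorithm 1 attains the upper bound.*

**Theorem 5.** *For $\beta\le\beta_0$ and $n\ge\max\{Ce^{1/\beta},Hd\}$, the plug-in minimizer satisfies*
$$\sup_{\mathcal X,\ k,\ |\mathcal F|\le2^d,\ P}\mathbb E\,\mathcal E(\hat f)\ \asymp\ e^{1/(8\beta)}\sqrt{\frac dn}+\frac{e^{1/\beta}}n.$$
*The lower bound also holds for $\hat f^{\rm D}$.*

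All lower bounds use dimension $k=O(\beta^{-3})$. For $d=1$, the hard classes have $\widehat{\mathcal R}_n(\mathcal F)\le\sqrt{2\log(2k)/n}$. Taking $n=\lceil e^{2/\beta}\rceil$ therefore shows that no learner admits an exponent below $1/8$ in $\Gamma$.

To compare the rates, fix $d$ and $s>1$, put $n=\lceil e^{s/\beta}\rceil$, and let $\beta\to0$. The worst-case excess risk is then $e^{-(r+o(1))/\beta}$, with $r$ given below. Here $s_*=(3+\sqrt7)/4\approx1.41$.

| Range of $s$ | Minimax, and Algorithm 1 | Plug-in and DeCL |
|---|---|---|
| $1<s\le s_*$ | $s(s-1)$ | $s-1$ |
| $s_*\le s\le 7/4$ | $s/2-1/8$ | $s-1$ |
| $s\ge7/4$ | $s/2-1/8$ | $s/2-1/8$ |

## 3 Related Work

**Generalization in Contrastive Learning.** The bounds in [7, 8, 9] target a loss with finitely many negatives. Besides [1], the closest works on the infinite-negative loss are [2] and [3]. Li et al. [2] obtain a rate $O(m^{-1/2}+n^{-1/2})$ at fixed temperature, with $m$ shared negatives and $n$ anchors. They allow negatives and anchors to have different laws. Whiteley [3] bounds the finite-negative bias and shows by example that it can be exponential in $1/\beta$. Wang et al. [10] study a partition function taken against Lebesgue measure. We know of no earlier determination of the optimal temperature exponents for the excess risk.

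**Entropy and Diversity.** Up to a constant, $-\mathbb E\log Z_f$ is a similarity-sensitive entropy [11]. The case $v=0$ of (2) is closely related to the maximum-diversity theorem [12]. The case $\|v\|=1$ is a dimension-free counterpart of Stone's lemma [13]. Exponential sample requirements also arise in mutual information estimation [14], and Nowozin [15] jackknifed the logarithm of a sample mean in variational inference.

**Proof Techniques.** Our second lower bound uses the scheme of moment matching, size biasing and Poissonization from entropy estimation [16, 17]. The spherical configurations to which we apply it are specific to this paper. The upper bounds use the entropy method [18] and a standard passage from Rademacher complexity to covering numbers [19, 20]. Symmetrization of nonlinear statistics is studied in [21].

## 4 Conclusion

Low temperature has two statistical costs. A rare negative can dominate the partition functions of most anchors, which produces the factor $e^{1/(8\beta)}$. Rare anchors can have partition functions too small to estimate, which produces the term $n^{1-\beta\log n}$. Empirical risk minimization incurs a further bias, and one jackknife step removes it.

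**Limitations.** A factor $\beta^{-2}$ separates our bounds on the second term. The lower bounds concern learners that output a member of $\mathcal F$, without realizability, and faster rates may hold under realizability. The upper bounds use a shared encoder and a common law for anchors and negatives, so they do not cover two-encoder models such as CLIP. We do not study the cost of optimization.

## A Proof of Theorem 1

Put $h(x)=e^{\lambda\langle x,v\rangle/2}$ and $w=h/Z_Q$. The first integral in (2) is
$$I=\int w^2Z_Q\,dQ=\int wh\,dQ.$$
Symmetry of the kernel and the inequality $w(x)^2+w(y)^2\ge2w(x)w(y)$ give
$$I\ge\iint w(x)w(y)e^{\lambda\langle x,y\rangle}\,dQ\,dQ=e^{-\lambda\|v\|^2/4}I^2\iint e^{\lambda\langle x-v/2,\,y-v/2\rangle}\,d\pi\,d\pi,$$
where $d\pi=wh\,dQ/I$ is a probability measure. By Jensen's inequality, the last double integral is at least $\exp(\lambda\|\int(x-v/2)\,d\pi\|^2)\ge1$. Thus $I\le e^{\lambda\|v\|^2/4}$.

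Jensen's inequality also gives $Z_Q(x)\ge e^{\lambda\langle x,\bar y\rangle}$, where $\bar y=\int y\,dQ$ has norm at most $1$. Applying the first inequality with $v=-a\bar y$ proves the second. ∎

## B Proof of Corollary 2

Let $T$ be a nonempty finite sum of independent variables $W_j\in(0,1]$. Then
$$1=\sum_j\mathbb E\frac{W_j}T\ge\sum_j\mathbb EW_j\cdot\mathbb E\frac1{1+T-W_j}\ge\mathbb ET\cdot\mathbb E\frac1{1+T}.$$
Together with Jensen's inequality, this gives
$$\log\mathbb ET\le\mathbb E\log(1+T)\le\log(1+\mathbb ET).\tag{3}$$

**Plug-in loss.** This step and the next hold for every $n\ge2$. Fix $x$, and let $W_j=e^{-\lambda}K_f(x,X_j)$ for $2\le j\le n$. These variables have mean $\mu=e^{-\lambda}Z_f(x)$ and variance $\sigma^2\le\mu(1-\mu)$. Put $u=1/(n\mu)\ge1/n$. Since $K_f(x,x)=e^\lambda$,
$$\mathbb E\widehat{\mathcal L}_n(f)-\mathcal L(f)=\mathbb E\,b_n(X),\qquad b_n(x)=\mathbb E\log\big(u(1+T)\big).$$
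By (3), $\log(1-1/n)\le b_n\le\log(1+u)$, so $|b_n|\le2u$. Integrating over $x$ and using (2) with $a=0$ proves the first claim.

**Second-order expansion.** We show that
$$\Big|b_n(x)-\frac{A(x)}n\Big|\le C\min\{u,u^2\},\qquad A(x)=\frac{1-\mu}\mu-\frac{\sigma^2}{2\mu^2}.\tag{4}$$
For $u>1$, this follows from $|b_n|\le2u$ and $0\le A\le1/\mu$.

Let $u\le1$ and $\xi=T-\mathbb ET$. We have $\mathbb E|W_j-\mu|^r\le\mu$ for all $r\ge2$. Expanding the powers of $\xi$ therefore gives
$$\mathbb E\xi^2\le u^{-1},\quad|\mathbb E\xi^3|\le u^{-1},\quad\mathbb E\xi^4\lesssim u^{-2},\quad\mathbb E\xi^6\lesssim u^{-3}.$$
Hence $Y=u(1+T)-1=u(1-\mu+\xi)$ satisfies
$$\mathbb EY-\tfrac12\mathbb EY^2=A/n+O(u^2),\qquad|\mathbb EY^3|+\mathbb EY^4\lesssim u^2,\qquad\mathbb EY^6\lesssim u^3.$$
Note that $1+Y\ge u$. Treating the cases $Y\ge-1/2$ and $Y<-1/2$ separately,
$$\Big|\log(1+Y)-Y+\frac{Y^2}2-\frac{Y^3}3\Big|=\Big|\int_0^Y\frac{t^3\,dt}{1+t}\Big|\le2Y^4+\frac{4Y^6}u.$$
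Taking expectations proves (4).

**Jackknifed loss.** The term $A$ cancels in $(nb_n-mb_m)/(n-m)$. Also $m\ge n/3$, and $\min\{u,u^2\}\le u^{1+a}$ for every $a\in[0,1]$. By (4) and (2),
$$|\mathbb E\widehat{\mathcal L}^{\rm J}_n(f)-\mathcal L(f)|\lesssim(e^\lambda/n)^{1+a}e^{\lambda a^2/4}.$$
Write $n=e^{s\lambda}$. If $1\le s\le3/2$, take $a=2(s-1)$. The right side is then $e^{-\lambda s(s-1)}=n^{1-\beta\log n}$. If $s>3/2$, take $a=1$. The right side is then $e^{9\lambda/4}/n^2\le n^{-1/2}$. ∎

## C Generalization

**Lemma 6.** *Suppose the $n\ge2$ pairs are independent, though not necessarily identically distributed. Put $Y_f=\widehat{\mathcal L}_n(f)-\mathbb E\widehat{\mathcal L}_n(f)$.*

*(i) For $|t|\le cn/H$, we have $\log\mathbb Ee^{tY_f}\le CHt^2/n$.*

*(ii) Suppose $\|f(x)-h(x)\|\le\epsilon$ at every point that can occur in the sample. Then $|Y_f-Y_h|\le8\lambda\epsilon$, and $\log\mathbb Ee^{t(Y_f-Y_h)}\le C\lambda^2\epsilon^2Ht^2/n$ for all real $t$.*

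*Proof.* Let $G$ be a bounded function of independent variables, and let $G_i$ be a function of all but the $i$-th. The modified logarithmic Sobolev inequality [18, Theorem 6.6] states that, for all real $t$,
$$\operatorname{Ent}(e^{tG})\le\sum_i\mathbb E\big[e^{tG}\phi(-t(G-G_i))\big],\qquad\phi(z)=e^z-z-1,$$
where $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. Suppose $|G-G_i|\le b$ and $\sum_i(G-G_i)^2\le v$. Since $\phi(z)\le z^2$ on $[-1,1]$, the derivative of $t^{-1}\log\mathbb Ee^{tG}$ is at most $v$ for $0<|t|\le1/b$. Integrating from $0$ yields
$$\log\mathbb Ee^{t(G-\mathbb EG)}\le vt^2\qquad(|t|\le1/b).\tag{5}$$

Write $K_{ji}=K_f(X_j,X_i)$ and $c_i^f=\sum_j\big(K_{ji}/\sum_lK_{jl}\big)$. Then $\sum_ic_i^f=n$. Theorem 1, applied to the empirical measure of the $f(X_j)$ with $v=f(X_i)$, gives $c_i^f\le H$.

Let $G^f=n\widehat{\mathcal L}_n(f)$. Obtain $G_i^f$ by deleting index $i$ from both sums, keeping the factor $1/n$ inside the logarithm. With $\ell_i^f$ the $i$-th summand of (1),
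$$G^f-G^f_i=\ell_i^f+\sum_{j\ne i}\log(1+r^f_{ji}),\qquad r^f_{ji}=\frac{K_{ji}}{\sum_{l\ne i}K_{jl}}.$$
The denominator contains $K_{jj}=e^\lambda\ge K_{ji}$, so $\sum_{j\ne i}r^f_{ji}\le2c_i^f$. It follows that $|G^f-G_i^f|\le2\lambda+2c_i^f$. Since $\lambda^2\lesssim H$, inequality (5) applies with $b=CH$ and $v=CHn$. This proves (i).

For (ii), put $\eta=\lambda\epsilon$. Both $|\ell_i^f-\ell_i^h|$ and $|\log r^f_{ji}-\log r^h_{ji}|$ are at most $4\eta$. Therefore
$$|\log(1+r^f_{ji})-\log(1+r^h_{ji})|\le|r^f_{ji}-r^h_{ji}|\le4\eta(r^f_{ji}+r^h_{ji}).$$
For $G=G^f-G^h$ and $G_i=G_i^f-G_i^h$, we obtain
$$|G-G_i|\le4\eta+8\eta(c_i^f+c_i^h).$$
These bounds have maximum at most $20\eta H$ and sum $20\eta n$. So (5) holds with $b=20\eta H$ and $v=400\eta^2Hn$. Moreover $|G-\mathbb EG|\le8\eta n$, and $8\eta n|t|\le vt^2$ whenever $|t|>1/b$. The bound in (5) thus extends to all $t$. ∎

### C.1 Proof of Theorem 3

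Let $D_n=\sup_{f\in\mathcal F}|\widehat{\mathcal L}_n(f)-\mathbb E\widehat{\mathcal L}_n(f)|$ and $R=\widehat{\mathcal R}_n(\mathcal F)$.

**Finite classes.** Lemma 6(i) gives $\mathbb ED_n\le t^{-1}\log2^{d+1}+CHt/n$ for $0<t\le cn/H$. The choice $t=c\sqrt{nd/H}$ is allowed when $n\ge Hd$. Arguing in the same way for $m\ge n/3$, we get
$$\mathbb ED_n+\mathbb ED_m\lesssim\sqrt{Hd/n}.\tag{6}$$

**Covering numbers.** Let $\mathcal G$ be the class of all coordinates of members of $\mathcal F$. Following [19], suppose that $\mathcal G$ shatters $v$ points with margin $\gamma>R$. Then $v<n$. Repeat each point at least $\lfloor n/v\rfloor$ times. Khintchine's inequality gives $nR\ge\gamma\sqrt{vn}/2$, so the fat-shattering dimension satisfies
$$\operatorname{fat}_\gamma(\mathcal G)\le4nR^2/\gamma^2\qquad(\gamma>R).$$

By [20], a class of $[-1,1]$-valued functions has, on any $N$ points and for $0<\epsilon\le1$, a sup-norm $\epsilon$-cover of log-size at most $C\operatorname{fat}_{c\epsilon}\log^2(2N/\epsilon)$. Cover each coordinate to accuracy $\epsilon/(2\sqrt k)$, and pick one member of $\mathcal F$ from each nonempty product cell. On any $4n$ points, this gives an $\epsilon$-net $\mathcal N\subset\mathcal F$ for the distance $\max_x\|f(x)-h(x)\|$ with
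$$\log|\mathcal N|\lesssim k^2nR^2\epsilon^{-2}\log^2(nk),\qquad\text{whenever }1\ge\epsilon\ge\alpha:=C\sqrt kR+n^{-1/2}.\tag{7}$$

**Symmetrization and chaining.** Let $S'$ be an independent copy of the sample $S$. For uniform signs $\sigma$, let $S_\sigma$ take its $i$-th pair from $S$ or $S'$ according to $\sigma_i$. Define
$$Y_f=\widehat{\mathcal L}_n(f;S_\sigma)-\mathbb E_\sigma\widehat{\mathcal L}_n(f;S_\sigma).$$
The pair $(S_\sigma,S_{-\sigma})$ has the law of $(S,S')$. Given $S$ and $S'$, its two components have the same law. Jensen's inequality and the triangle inequality therefore give, for $q\ge1$,
$$\|D_n\|_{L^q}\le2\big\|\sup_f|Y_f|\big\|_{L^q}.$$

Condition on $S,S'$. The pairs in $S_\sigma$ are now independent and involve at most $4n$ points, so Lemma 6(ii) and (7) apply. Put $\epsilon_j=2^{1-j}$. Let $J$ be the largest $j\ge0$ with $\epsilon_j\ge\alpha$, or $0$ if there is none. Then $\epsilon_J\le2\alpha$ and $J\lesssim\log n$.

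Let $\mathcal N_0$ consist of one constant encoder, for which $Y=0$. For $1\le j\le J$, let $\mathcal N_j$ be an $\epsilon_j$-net from (7). The maximum absolute value of $N$ variables that are sub-Gaussian at scale $\tau$ has $L^q$ norm $O(\tau\sqrt{\log N+q})$. Telescoping along the nets gives
$$\big\|\sup_f|Y_f|\big\|_{L^q(\sigma)}\lesssim\lambda\epsilon_J+\lambda\sqrt{\frac Hn}\sum_{j=1}^J\epsilon_j\sqrt{\log(|\mathcal N_j||\mathcal N_{j-1}|)+q}.$$
Estimate (7) also applies to the sample of size $m$. Hence
$$\|D_n\|_{L^q}+\|D_m\|_{L^q}\lesssim\lambda\sqrt H\big(k\log^2(nk)R+\sqrt{q/n}\big).\tag{8}$$

**Plug-in and jackknifed losses.** The excess risk of an empirical minimizer is at most twice the uniform distance between its objective and $\mathcal L$. For the plug-in loss, this distance is at most $D_n$ plus the bias. For the jackknifed loss, it is at most $2D_n+D_m$ plus the bias. Corollary 2 and (6) prove the finite-class claims. Corollary 2, (8) and Markov's inequality with $q=\max\{1,\log(1/\delta)\}$ prove the general claims.

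**DeCL loss.** Given $\mathcal A=(\mathcal A_i)_i$, draw $(X_i,X_i^+)\sim\mathcal A_i$ independently. Unconditionally, these pairs are i.i.d. with law $P$. Put
$$t_i(x)=e^{-\lambda}\sum_{j\ne i}\mathbb E[K_f(x,X_j)\mid\mathcal A]\ge e^{-2\lambda}.$$
By (3),
$$\log(1-1/n)\le\mathbb E[\widehat{\mathcal L}_n(f)\mid\mathcal A]-\widehat{\mathcal L}_n^{\rm D}(f)\le\frac1n\sum_i\mathbb E\big[\log(1+1/t_i(X_i))\mid\mathcal A\big].$$
For $t\ge e^{-2\lambda}$, we have $(1+t)\log(1+1/t)\le1+\log(1+e^{2\lambda})\le4\lambda$. Let $Q$ be the average of the conditional laws of the $f(X_i)$. Then $1+t_i(x)\ge ne^{-\lambda}Z_Q(f(x))$. By (2) with $a=0$, the right side of the last display is at most $4\lambda e^\lambda/n$. Consequently
$$\sup_f|\widehat{\mathcal L}^{\rm D}_n(f)-\mathcal L(f)|\le\mathbb E[D_n\mid\mathcal A]+6\lambda e^\lambda/n.$$
Conditional expectation contracts every $L^q$ norm, so (6) and (8) finish the proof. ∎

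## D Lower Bounds

In this section $\lambda$ exceeds a large absolute constant, and $o(1)$ refers to $\lambda\to\infty$. We always take $X^+=X$, so $\mathcal L(f)=-\lambda+\mathbb E\log Z_f(X)$.

We use a small-bias code [22]. Choose $b$ with $e^{2\lambda}\le2^b<2e^{2\lambda}$, and put $\mathcal C=\mathbb F_2^b$ and $k'=\lceil2\lambda^2(b+2)\rceil$. For $a_1,\dots,a_{k'}\in\mathcal C$, define unit vectors
$$w_x=k'^{-1/2}\big((-1)^{a_l\cdot x}\big)_{l\le k'},\qquad x\in\mathcal C.$$
The inner product $\langle w_x,w_y\rangle$ depends only on $x+y$. For uniformly random $a_l$, Hoeffding's inequality and a union bound show that, with positive probability,
$$|\langle w_x,w_y\rangle|\le\beta\qquad\text{for all }x\ne y.$$
Fix such a choice, and add a unit vector $w_*$ orthogonal to all the $w_x$. The total dimension is $O(\lambda^3)$.

### D.1 Proof of Theorem 4

The upper bound is part of Theorem 3. It suffices to prove each term of the lower bound separately.

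#### The first term

Let $\mathcal X=\mathcal C\sqcup([d]\times\{\pm1\})$, $p=1/H$ and $\epsilon=\frac14\sqrt{Hd/n}\le\frac14$. For $\theta\in\{\pm1\}^d$, let $P_\theta$ spread mass $1-p$ uniformly on $\mathcal C$ and give $(j,\sigma)$ mass $p(1+\epsilon\theta_j\sigma)/(2d)$. For $\omega\in\{\pm1\}^d$, define
$$f_\omega(x)=\tfrac12w_*+\tfrac{\sqrt3}2w_x\quad(x\in\mathcal C),\qquad f_\omega(j,\sigma)=-\omega_j\sigma w_*.$$
With $\operatorname{Ham}$ the Hamming distance, the mass sent to $w_*$ is
$$q=\tfrac p2(1-\epsilon)+p\epsilon\operatorname{Ham}(\omega,\theta)/d\in[p/4,3p/4].$$

The average $\bar K$ of $K_{f_\omega}(x,y)$ over $y\in\mathcal C$ is the same for all $x\in\mathcal C$ and all $\omega$. It satisfies $\bar K\le eH+e^{-\lambda}\le4H$. The partition functions on $\mathcal C$, at $w_*$ and at $-w_*$ are
$$\begin{aligned}Z_0&=(1-p)\bar K+qe^{\lambda/2}+(p-q)e^{-\lambda/2},\\ Z_+&=(1-p)e^{\lambda/2}+qe^{\lambda}+(p-q)e^{-\lambda},\\ Z_-&=(1-p)e^{-\lambda/2}+(p-q)e^{\lambda}+qe^{-\lambda}.\end{aligned}$$
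The loss equals $-\lambda+\Psi(q)$, where $\Psi(q)=(1-p)\log Z_0+q\log Z_++(p-q)\log Z_-$. On $[p/4,3p/4]$ we have $Z_0\le5H$ and $(p-q)e^\lambda\le Z_-\le3Z_+$. Hence
$$\begin{aligned}\Psi'(q)&=\frac{2(1-p)\sinh(\lambda/2)}{Z_0}+\log\frac{Z_+}{Z_-}+2\sinh\lambda\,\Big(\frac q{Z_+}-\frac{p-q}{Z_-}\Big)\\&\ge\frac{2(1-p)\sinh(\lambda/2)}{5H}-\log3-1\ \ge\ \frac H{10}.\end{aligned}$$
Under $P_\theta$, it follows that $\mathcal E(f_\omega)\ge\epsilon\operatorname{Ham}(\omega,\theta)/(10d)$.

If $\theta$ and $\theta'$ differ in one coordinate, then
$$\operatorname{KL}(P_\theta^n\|P_{\theta'}^n)=\frac{np\epsilon}d\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4np\epsilon^2}d=\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. We conclude by Assouad's argument. For uniform $\theta$, any learner gets each coordinate wrong with probability at least $1/4$. Thus
$$\mathfrak M(n,d,\beta)\ge\epsilon/40\gtrsim\sqrt{Hd/n}.\tag{9}$$

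#### The second term

**Lemma 7.** *There is an absolute $C_0\ge1$ with the following property. For every integer $\ell\ge1$, there are random variables $U_0,U_1\in\{0\}\cup[1,C_0\ell^2]$ with mean $1$ and equal moments up to order $\ell$, such that*
$$\mathbb E[U_1\log U_1]-\mathbb E[U_0\log U_0]\ge10.$$

*Proof.* Let $r=e^{-\eta/\ell}$ with $0<\eta\le1$, and put $v(t)=|1-re^{it}|^2/(1-r)^2$. This is a trigonometric polynomial of degree one with values in $[1,16\ell^2/\eta^2]$. Also
$$\log v(t)=-2\log(1-r)-2\sum_{j\ge1}\frac{r^j}j\cos jt.$$
Let $F(t)=\sum_ja_je^{ijt}\ge0$ be the Fejér kernel, with $a_j=(1-|j|/\ell)_+$. Let $t_1$ have density $F/(2\pi)$ on $[0,2\pi)$. Let $t_0$ equal $\pi l/\ell$ with probability $F(\pi l/\ell)/(2\ell)$, for $0\le l<2\ell$.

The $j$-th Fourier coefficients of these two laws are $a_j$ and $\sum_{l\in\mathbb Z}a_{j-2\ell l}$. They agree for $|j|\le\ell$. So $V_g=v(t_g)$, $g\in\{0,1\}$, have equal moments up to order $\ell$. Since $\sum_ja_j=\ell$,
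$$\mathbb E\log V_1-\mathbb E\log V_0=2\sum_{l\ge1}\sum_{j\ge1}\frac{r^j}ja_{j-2\ell l}\ge2\sum_{l\ge1}\frac{e^{-\eta(2l+1)}}{2l+1}.$$
This is at least $10$ for a small absolute $\eta$. Give $U_g$ the law $v^{-1}\Pr(V_g\in dv)$ on $[1,\infty)$, with the remaining mass at $0$. Then $\mathbb EU_g^j=\mathbb EV_g^{j-1}$ for $j\ge1$, and $\mathbb E[U_g\log U_g]=\mathbb E\log V_g$. ∎

**Parameters.** Write $n=e^{s\lambda}$. If $s\ge1.45$, then $s(s-1)\ge s/2-1/8$ and (9) suffices. Assume $1\le s<1.45$, and set
$$\ell=\lceil\lambda\rceil,\quad\bar n=200C_0\ell n,\quad\rho=\beta\log\bar n-1,\quad N=\lfloor e^{\lambda(1-\rho^2)}\rfloor,\quad\tau=N/\bar n,\quad\zeta=e^{-\lambda\rho}=e^\lambda/\bar n.$$
For large $\lambda$, we have $0\le\rho\le1/2$, $e^{3\lambda/4}/2\le N\le e^\lambda$, and $\tau e^{\lambda\rho^2}\le\zeta=o(1)$. The derivative of $t-\beta t^2$ is at least $-2$ for $t\le3\lambda/2$. Therefore
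$$\tau\ge\tfrac12\bar n^{1-\beta\log\bar n}\ge\tfrac12(n/\bar n)^2n^{1-\beta\log n}\gtrsim\beta^2n^{1-\beta\log n}.\tag{10}$$

**Construction.** Let $\mathcal X=\{o\}\sqcup(\{0,1\}\times[N])$, and identify $[N]$ with a subset of $\mathcal C$. For $g\in\{0,1\}$, let the encoder $f_g$ send $(g,i)$ to $\rho w_*+\sqrt{1-\rho^2}\,w_i$ and every other point to $-w_*$.

Draw $\theta\in\{0,1\}$ uniformly. Then draw independent weights $U_{\theta,i}\sim U_0$ and $U_{1-\theta,i}\sim U_1$ for $i\in[N]$. Define a measure by $\nu(o)=1$ and $\nu(g,i)=U_{g,i}/\bar n$. Let $|\nu|$ be its total mass, and let $X$ have law $\nu/|\nu|$.

Put $\tau_g=\sum_iU_{g,i}/\bar n$. Let $\Omega$ be the event that, for both values of $g$,

- $|\tau_g/\tau-1|\le\beta^2$, and
- $N^{-1}\sum_iU_{g,i}\log U_{g,i}$ is within $1$ of its mean given $\theta$.

The weights are $O(\lambda^2)$ and $N$ is exponential in $\lambda$. Chebyshev's inequality gives $\Pr(\Omega)=1-o(1)$.

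**Separation of the losses.** Work on $\Omega$. At points sent to $-w_*$, we have $|\nu|Z_{f_g}=(1+\tau_{1-g})e^\lambda+\tau_g\zeta$. At $(g,i)$, we have
$$|\nu|Z_{f_g}=\zeta(U_{g,i}+B_{g,i}),\qquad1\le B_{g,i}\le1+\tau_{1-g}+\tau_ge^{1+\lambda\rho^2}/\zeta\le5.$$
With $\varphi(y,z)=(1+z)\log((1+z)e^\lambda+y\zeta)+y\log\zeta$, this gives
$$|\nu|\big(\mathcal L(f_g)+\lambda+\log|\nu|\big)=\varphi(\tau_g,\tau_{1-g})+\frac1{\bar n}\sum_iU_{g,i}\log(U_{g,i}+B_{g,i}).$$
The partial derivatives of $\varphi$ are $O(\lambda)$ on $[0,1]^2$. Hence $|\varphi(\tau_0,\tau_1)-\varphi(\tau_1,\tau_0)|\le C\beta\tau\le\tau$. Every nonzero weight is at least $1$, so $0\le U\log(U+B)-U\log U\le U\log6$. By Lemma 7,
$$|\nu|\big(\mathcal L(f_{1-\theta})-\mathcal L(f_\theta)\big)\ge(10-2-2\log6-1)\tau\ge3\tau.$$
Since $|\nu|\le2$, the encoder $f_{1-\theta}$ has excess risk at least $\tau$ on $\Omega$.

**Indistinguishability.** Given $\nu$, reveal a $\operatorname{Poisson}(2n|\nu|)$ number of i.i.d. samples. With probability $1-o(1)$ there are at least $n$ of them, and the learner can be run on the first $n$. The counts of the points of $\mathcal X$ are a sufficient statistic. Given $\nu$, they are independent Poisson variables with means $2n\nu(x)$.

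The count of $o$ carries no information about $\theta$. Given $\theta$, the other $2N$ counts are independent Poisson mixtures. Each has a random mean $\Lambda\le\ell/100$ whose first $\ell$ moments do not depend on $\theta$. The probability of a count $r$ is
$$\sum_{l\ge0}\frac{(-1)^l\,\mathbb E\Lambda^{r+l}}{r!\,l!}.$$
So the total variation distance between the two laws of one count is at most
$$\sum_{j>\ell}\frac{(\ell/50)^j}{j!}\le\sum_{j>\ell}(e/50)^j\le10^{-\ell}.$$
The distance between the joint laws is at most $2N\cdot10^{-\ell}=o(1)$.

Every learner therefore returns $f_{1-\theta}$, with $\Omega$ holding, with probability at least $1/2-o(1)\ge1/4$. Its expected excess risk under this prior is at least $\tau/4$. Together with (9) and (10), this proves Theorem 4. ∎

### D.2 Proof of Theorem 5

The upper bound is part of Theorem 3. For the DeCL loss, take the $\mathcal A_i$ to be point masses, so that the bound in (9) applies to both minimizers.

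Put $u=e^\lambda/n$, which by hypothesis is below a small absolute constant. It remains to prove a lower bound $cu$. By (9), we may assume $u\ge C_1\sqrt{H/n}$ for a large absolute constant $C_1$.

**Construction.** Let $X$ be uniform on $\mathcal C$. Let $\Pi$ be a linear projection onto a subspace of size $N$, where $8\le e^\lambda/N<16$. Define
$$f_0(x)=w_{\Pi x},\qquad f_1(x)=\sqrt t\,w_*+\sqrt{1-t}\,w_x.$$
For $g\in\{0,1\}$, the law of $K_{f_g}(x,X^-)$ does not depend on $x$. Call its mean $Z_g$ and its variance $v_g$.

The score $K_{f_0}$ equals $e^\lambda$ with probability $1/N$, and otherwise lies in $[1/e,e]$. For large $\lambda$, this gives
$$8\le Z_0\le19,\qquad v_0\lesssim e^\lambda,\qquad v_0/(2Z_0^2)\ge e^\lambda/100.$$
At $t=0$ we have $Z_1\le3$, and at $t=4\beta$ we have $Z_1\ge e^3>19$. By continuity, we can choose $t\in[0,4\beta]$ with $Z_1=Z_0e^{-u/400}$. Then $v_1\le1+e^{10}$, and for $\mathcal F=\{f_0,f_1\}$,
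$$\mathcal E(f_0)=u/400.$$

**Plug-in loss.** By (4),
$$\mathbb E\widehat{\mathcal L}_n(f_g)=\mathcal L(f_g)+\frac1n\Big(\frac{e^\lambda}{Z_g}-1-\frac{v_g}{2Z_g^2}\Big)+O(u^2).$$
Let $\Delta=\widehat{\mathcal L}_n(f_0)-\widehat{\mathcal L}_n(f_1)$. Since $Z_0>Z_1$,
$$\mathbb E\Delta\le\frac u{400}-\frac u{100}+O(n^{-1}+u^2)\le-\frac u{200}.$$
Lemma 6(i) gives $\operatorname{Var}\Delta\lesssim H/n\le u^2/C_1^2$. By Chebyshev's inequality, $\Delta\le-u/400$ with probability at least $3/4$. On this event, the plug-in minimizer is $f_0$.

**DeCL loss.** Put $T_i^g=\sum_{j\ne i}K_{f_g}(X_i,X_j)\ge(n-1)/e$. Then
$$\widehat{\mathcal L}_n(f_g)-\widehat{\mathcal L}^{\rm D}_n(f_g)=\log(1-1/n)+\frac1n\sum_i\log(1+e^\lambda/T_i^g).$$
On $[(n-1)/e,\infty)$, the map $T\mapsto\log(1+e^\lambda/T)$ is $O(u/n)$-Lipschitz. Moreover,
$$\mathbb E|T_i^0-T_i^1|\le n|Z_0-Z_1|+\sqrt{nv_0}+\sqrt{nv_1}\lesssim n\sqrt u.$$
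Thus $\Delta^{\rm D}=\widehat{\mathcal L}^{\rm D}_n(f_0)-\widehat{\mathcal L}^{\rm D}_n(f_1)$ satisfies $\mathbb E|\Delta^{\rm D}-\Delta|\lesssim u^{3/2}$. Since $u$ is small, Markov's inequality gives $|\Delta^{\rm D}-\Delta|<u/400$ with probability at least $3/4$.

Both minimizers therefore equal $f_0$ with probability at least $1/2$, and each has expected excess risk at least $u/800$. ∎
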